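# Support graphs and learning for answer set programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a nogood-learning answer set solver loses by working in a support-driven way. The yardstick is resolution from the completion and the loop nogoods of a program. Our main lower bound concerns solvers that keep every true rule and atom supported at all times. They need 2^{Ω(n/log n)} conflicts on tight programs of size O(n) that have resolution refutations of linear length and constant width. This holds for every choice heuristic, restart policy and propagation order, and for every learning scheme that resolves along the trail. We then add one graph-based step to conflict analysis and show that it removes the gap on all programs, provided that propagation may be postponed and the learning scheme is unrestricted. Under the same provisos, giving up the support invariant also removes the gap. If propagation must be exhaustive, support-driven choice is again exponentially weaker than resolution. With first-UIP learning, this happens already on programs of constant pathwidth.

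**Keywords:** answer set programming, support-driven choice, nogood learning, proof complexity, pebbling

## 1 Introduction

Every atom of an answer set has a derivation, and it is natural to search for answer sets in the order of these derivations. Konczak, Linke and Schaub (2006) made this idea into a calculus. They color the rules of a program as applied or not applied, and their *support-driven* operators choose only rules whose positive body has been derived. The applied rules then form a support graph at every stage. Unfounded loops need no separate detection, since whatever is unsupported at the end is simply discarded. The approach was implemented in `noMoRe`. The same restriction on choices underlies lazy grounding (Dal Palù et al. 2009; Lefèvre et al. 2017; Weinzierl 2017).

That work left open how much search the restriction can cost. Today the question has to be asked for solvers that learn nogoods. With unrestricted choices, such solvers polynomially simulate resolution (Pipatsrisawat and Darwiche 2011). We ask whether support-driven solvers do so too, and if not, which of their features is responsible.

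The original calculus combines three disciplines:

- choices are made on supported rules only;
- everything colored true is supported at all times;
- in the practical strategies, propagation is exhausted before each choice.

We separate them. The first has only polynomial cost in a sufficiently liberal model of learning. The second has exponential cost in that same model, and the exponent is at least proportional to the pebbling number of a graph of positive dependencies. This cost disappears once conflict analysis may use support graphs backwards. The first and third together have exponential cost even then.

Section 2 fixes notation, and Section 3 extends colorings by learning. Section 4 contains the pebbling lower bound. Section 5 gives two simulations of resolution, and Section 6 deals with exhaustive propagation. Related work is discussed in Section 7, and Section 8 concludes. Appendix A collects auxiliary results for the proofs in Appendix B.

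## 2 Definitions and notation

A *program* Π is a finite set of normal rules and integrity constraints. The word *rule* never refers to a constraint. We write head(r), body⁺(r) and body⁻(r) as usual, and assume that body⁺(r) and body⁻(r) are disjoint. A rule is *initial* if its positive body is empty.

The *variables* of Π are its atoms and rules, and ν is their number. A *literal* is ⊕v or ⊖v for a variable v. The opposite of a literal σ is ¬σ. A *coloring* C is a set of literals without an opposite pair, and C⁺ and C⁻ are its positive and negative parts. For a rule or constraint r, let

β(r) = {⊕p : p ∈ body⁺(r)} ∪ {⊖q : q ∈ body⁻(r)}.

Draw an edge from each positive body atom of a rule to its head. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph, singletons included. The program is *tight* if the graph is acyclic. A rule r is *external* to a loop U if head(r) ∈ U and body⁺(r) ∩ U = ∅.

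A *nogood* is a coloring that is forbidden. The *input nogoods* of Π are:

- **(B1)** {⊕r, ¬σ}, for each rule r and σ ∈ β(r);
- **(B2)** {⊖r} ∪ β(r), for each rule r;
- **(H)** {⊕r, ⊖head(r)}, for each rule r;
- **(S)** {⊕p} ∪ {⊖r : head(r) = p}, for each atom p;
- **(I)** β(c), for each constraint c;
- **(L)** {⊕p} ∪ {⊖r : r external to U}, for each loop U and p ∈ U.

The total colorings that contain no input nogood correspond exactly to the answer sets (Lin and Zhao 2004; Gebser et al. 2012). For tight programs, (L) coincides with (S).

The *resolvent* of N ∪ {σ} and N′ ∪ {¬σ} is N ∪ N′, provided that this is a coloring. The variable of σ is the *pivot*. If Π has no answer set, Res(Π) is the least number of nogoods in a resolution derivation of ∅ from the input nogoods. The *width* of a derivation is the size of its largest nogood.

For a coloring C, let Live(C) be the least set L of variables that contains

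- every rule r with ⊖r ∉ C and body⁺(r) ⊆ L, and
- every atom p with ⊖p ∉ C that is the head of a rule in L.

We call C *founded* if v ∈ Live(C) for all ⊕v ∈ C. Subsets of founded colorings are founded. Nogoods of type (S) and (L) are not founded.

Suppose that C colors rules only. Then C is founded exactly when the colored rule dependency graph has a support graph in the sense of Konczak et al. In that case, the live rules are the vertices of a maximal one.

## 3 Colorings and learning

Initially, the *known* nogoods are the input nogoods.

**Definition 3.1.** A *trail* is a sequence of literals on distinct variables. Each literal σ in it is either a *choice* or is *implied* by a known nogood R, its *reason*. In the latter case, ¬σ ∈ R and all other literals of R precede σ.

**Definition 3.2.** A *round* consists of a trail, a known nogood contained in it (the *conflict*), and an *analysis*. The analysis starts with K equal to the conflict and scans the trail backwards. At each implied literal that belongs to K, it may replace K by the resolvent of K and the reason of that literal. Finally, it may *enlarge* K by any literals of the trail. The result is *learned* and stays known.

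A *refutation* is a sequence of rounds that learns ∅. Its *length* is the number of rounds.

Each round has its own trail, so all forms of backjumping and restarting are covered. The analysis covers every cut of the conflict graph. Enlargement covers schemes such as recording all choices. Unless stated otherwise, a trail may omit possible implications and may continue after it contains a nogood.

A rule r is *supported* in a trail T if body⁺(r) ⊆ Live({⊖v : ⊕v ∉ T}).

**Definition 3.3.** A trail is

1. *support-driven* if every choice colors a rule that is supported at that moment;
2. *support-preserving* if every ⊕r is preceded by ⊕p for all p ∈ body⁺(r), and every ⊕p is preceded by ⊕r for some rule r with head p;
3. *exhaustive* if, whenever a choice is made, no known nogood is contained in the trail or can imply a further literal.

A refutation has one of these properties if all its trails do.

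Condition 1 describes the choice operator 𝒟 of Konczak et al. Condition 2 extends their invariant (Property 8) to atoms. Condition 3 corresponds to their strategies V and VI. Their strategy IV makes choices without intermediate propagation.

## 4 The cost of preserving support

Let G = (V, E) be a directed acyclic graph with in-degree and out-degree at most two, and let z ∈ V. In the *pebble game*, a pebble may be removed at any time. It may be placed on a vertex whose predecessors all carry pebbles. Let peb(G, z) be the least number of simultaneous pebbles that suffices to pebble z.

**Definition 4.1.** The program Π(G, z) has a *bit* x_v for every vertex v. If v is not a source, it also has *switch* bits y_{v,0} and y_{v,1}. Each bit w is given by the rules

w⁰ ← not w¹,  w¹ ← not w⁰.

A source v has the rules g_v^b ← x_v^b for b ∈ {0,1}. A vertex v with predecessors u₁, …, u_k, where k ∈ {1,2}, has the rules

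g_v^d ← x_v^b, y_{v,d}^b, g_{u₁}^{i₁}, …, g_{u_k}^{i_k}

for all b, i₁, …, i_k ∈ {0,1}, where d = b + i₁ + … + i_k mod 2. The constraints are

← not g_z⁰,  ← not g_z¹.

The program evaluates a parity circuit. We call g_v⁰ and g_v¹ the *rails* of v. A rail can be derived only if its switch agrees with x_v. The constraints demand both rails of z, although no vertex can have both.

**Theorem 4.2 (Lower bound for support-preserving refutations).** *The program Π(G, z) is tight and has size O(|V|).*

1. *It has a resolution refutation of length O(|V|) and constant width.*
2. *Every support-preserving refutation of it has length at least (8/7)^{peb(G,z)/21} / (2ν + 2).*

Part 2 puts no restriction on which variables are chosen.

**Corollary 4.3.** *For infinitely many n, there is a tight program of size O(n) that has a resolution refutation of linear length and constant width, but whose support-preserving refutations have length 2^{Ω(n/log n)}.*

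The short refutation proves the lemma {⊕g_v⁰, ⊕g_v¹} for one vertex after another. To do so, it passes from a true atom to the rules that might have derived it. A support-preserving solver sees the derivation before the atom, so it cannot reason in this direction. It must instead remember which rail is false at many vertices at once. The switches prevent it from recovering this information once it has been forgotten.

## 5 Simulating resolution

### 5.1 Using support graphs backwards

Consider the rules r: p ← a and r′: q ← p, where r is the only rule for p. Every support graph containing r′ contains r. So ⊕r is redundant in a nogood {⊕r, ⊕r′}. Yet ⊕r′ can never serve as a reason for ⊕r in a support-preserving trail, because it comes later. The following step removes such literals.

**Definition 5.1.** In a refutation *with deletion*, each analysis may end with any number of the following steps: remove a literal ⊕v from K if (K ∖ {⊕v}) ∪ {⊖v} is not founded.

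The test takes linear time and does not involve learned nogoods. It supplies all that is missing.

**Theorem 5.2 (Simulation, I).** *Let Π have no answer set.*

1. *Π has a support-driven, support-preserving refutation with deletion of length O(ν · Res(Π)). In each of its trails, nogoods of type (L) are used only after no supported rule is left uncolored.*
2. *If Π has any refutation of length ℓ, with or without deletion, then Res(Π) = O(ν²ℓ).*

Thus both disciplines can be kept, and unfounded atoms need only be discarded at the end of a trail, as in strategy IV.

### 5.2 Giving up the invariant

Alternatively, one may let nogoods imply rules and atoms that are not yet supported. Ordinary analysis is then sufficient.

**Theorem 5.3 (Simulation, II).** *Every program Π without answer sets has a support-driven refutation, without deletion, of length O(ν · (Res(Π) + ν)). All its choices are on initial rules.*

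So no superpolynomial separation from resolution follows from the restriction on choices alone. Note that both simulations postpone propagation, use enlargement, and learn nogoods that need not be asserting.

## 6 Exhaustive propagation

Postponement cannot be dropped from either simulation. Let Ch_n consist of the fact s₀ ←, the constraints ← not s_i for 0 ≤ i ≤ n, and the rules

a_i^b ← s_{i−1}, not a_i^{1−b},  s_i ← a_i^b  (1 ≤ i ≤ n, b ∈ {0,1}).

*Layer i* consists of a_i⁰, a_i¹ and the four displayed rules with index i. The atoms s_i are true from the start, but they are derived one after another. Hence a support-driven solver reaches the layers in order.

Placing an easy contradiction behind a hard one gives the following.

**Theorem 6.1 (Exhaustive propagation, I).** *There are tight programs of size O(n) with Res(Π) = O(1) whose exhaustive support-driven refutations have length 2^{Ω(n)}, even with deletion.*

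For the standard learning scheme, no hard subproblem is needed. The *last level* of a trail consists of the last choice and all later literals. A *first-UIP* analysis resolves on the latest literal of K until K has exactly one literal of the last level. If the trail has no choice, it resolves until K is empty. It neither enlarges nor deletes.

Let Lad_n extend Ch_n by the *chain*

t₀ ← a_n^b,  t_i ← t_{i−1}, a_i^b (1 ≤ i < n),  ← t_{n−1}, a_n^b,

for b ∈ {0,1}. The pathwidth of a program is that of the graph joining any two variables that share an input nogood.

**Theorem 6.2 (Exhaustive propagation, II).** *For n ≥ 2, the program Lad_n is tight and has size O(n), constant pathwidth, and Res(Lad_n) = O(n). Every exhaustive support-driven first-UIP refutation of it has length at least 2^{n−1}.*

Table 1 summarizes the results.

| Theorem | Trails | Analysis | Length |
|---|---|---|---|
| 4.2 | support-preserving | any, no deletion | 2^{Ω(n/log n)} where Res = O(n) |
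| 5.2 | support-driven, support-preserving | any, with deletion | always O(ν · Res) |
| 5.3 | support-driven | any, no deletion | always O(ν · (Res + ν)) |
| 6.1 | support-driven, exhaustive | any, with deletion | 2^{Ω(n)} where Res = O(1) |
| 6.2 | support-driven, exhaustive | first-UIP | ≥ 2^{n−1} at constant pathwidth |

*Table 1. Shortest refutations. The lower bounds are for programs of size O(n).*

## 7 Discussion and related work

Anger et al. (2006) and Gebser and Schaub (2013) proved exponential separations between choosing on atoms and choosing on rule bodies. Järvisalo and Oikarinen (2008) related the underlying tableaux to tree-like resolution. These results concern search without learning. With learning and unrestricted choices, solvers simulate resolution (Pipatsrisawat and Darwiche 2011). With random choices and frequent restarts, they refute formulas of constant refutation width in polynomial time (Atserias et al. 2011). This applies to the programs of Corollary 4.3 and Theorem 6.2.

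The closest lower bounds are those of Järvisalo and Junttila (2009), for solvers that choose only circuit inputs, and of Vinyals (2020), for common activity heuristics. Both confine the solver to a part of the formula that is hard for resolution. Theorem 6.1 is a simple adaptation of this idea. Theorems 4.2 and 6.2 use no resolution lower bound, and Theorem 4.2 does not rely on forced propagation.

The counting step in Theorem 4.2 is a bottleneck argument in the style of Haken (1985). Gál et al. (2008) used pebbling to bound the size of incremental branching programs, which also work forwards along derivations. Our model additionally permits backward propagation of falsity, loop nogoods and learned lemmas. The switches and the changing assignment in our proof are there to handle these.

Mull et al. (2022) studied choices in a fixed variable order with optional propagation. They showed that the learning scheme decides between ordered and general resolution. The proof of Theorem 5.3 borrows their idea of imitating choices by implications from a refuted prefix. Enlargement makes our argument much shorter than theirs. We know of no earlier counterpart of Theorem 5.2.

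The lazy-grounding solver Alpha (Weinzierl 2017; Weinzierl et al. 2020) has a truth value *must-be-true* and is therefore not support-preserving. It combines support-driven choice with propagation and conflict-driven learning, which is the architecture idealized in Section 6. Our lower bounds there hold although the whole ground program is available.

## 8 Conclusion

Support-driven choice is compatible with the full strength of resolution. Preserving support is compatible with it too, but in our model only if conflict analysis is extended, for instance by deletion. Exhaustive propagation can make support-driven choice exponentially expensive.

Our simulations show that short refutations exist. They do not provide a heuristic for finding them, and they use freedoms that present solvers do not exploit. We have not settled whether first-UIP learning suffices when propagation may be postponed. We also do not know whether the exponent n/log n in Corollary 4.3 can be made linear.

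## Appendix A. Auxiliary results

**Lemma A.1.** *Let C be a coloring. Starting from C⁻, the literals ⊖v with v ∉ Live(C) can be implied one after another by nogoods of type (B1) and (L). The earlier literals used in each reason are all negative.*

*Proof.* Let X be the set of non-live atoms not yet colored ⊖. If X is nonempty, take a strongly connected component U of the graph induced on X that is entered by no edge from X ∖ U.

A rule r external to U is not live, since otherwise its head would be. So either ⊖r ∈ C, or r has a non-live positive body atom. Such an atom is outside U, hence outside X, and is already ⊖. Thus all external rules are ⊖ or become so by (B1). Then (L) implies ⊖p for every p ∈ U.

Once X is empty, (B1) colors the remaining non-live rules. ∎

**Lemma A.2.** *Every coloring that is not founded contains a nogood with a resolution derivation of length O(ν).*

*Proof.* Let ⊕v ∈ C with v ∉ Live(C). Apply Lemma A.1, take the reason of ⊖v, and resolve away all implied literals. ∎

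**Lemma A.3.** *Let A be a coloring. Some subset of A has a resolution derivation of length at most Res(Π) in which no literal is opposite to a literal of A.*

*Proof.* Take a shortest resolution refutation. For each nogood K in it with no literal opposite to A, we derive a subset of K ∪ A by induction. If the pivot is colored by A, use the premise that agrees with A. Otherwise, resolve the two subsets already obtained, or keep one that lacks the pivot. ∎

We also use two published results.

**Theorem A.4 (Paul et al. 1977).** *For infinitely many n, there is an n-vertex directed acyclic graph of in-degree at most two with a vertex that requires Ω(n/log n) pebbles.*

**Theorem A.5 (Chvátal and Szemerédi 1988).** *There are unsatisfiable 3-CNF formulas with n variables and O(n) clauses whose resolution refutations have length 2^{Ω(n)}.*

## Appendix B. Proofs

### B.1 Section 4

**Proof of Theorem 4.2.** Tightness and size are clear. We say that v *owns* its rails, the atoms of its bits, and all rules with these heads.

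For Part 1, suppose that both rails of v are true. Then two rules with these heads are true. Their bodies contain both atoms of x_v or both rails of some predecessor. So {⊕g_v⁰, ⊕g_v¹} follows from the same nogoods for the predecessors and from the input nogoods for the variables owned by v.

Only constantly many variables are involved, so a subset of this nogood has a resolution derivation of constant length and width. We proceed in topological order and finish with the constraints.

For Part 2, fix a support-preserving refutation of length ℓ. Let 𝒩 be the set of its conflicts, reasons used in analyses, resolvents and learned nogoods. Then |𝒩| ≤ (2ν + 2)ℓ.

*Step 1: reference colorings.* Fix c ∈ {0,1}^V. Put x_v = c_v + Σ c_u mod 2, where the sum is over the predecessors u of v. Call g_v^{c_v} the *main rail* of v and g_v^{1−c_v} its *spare rail*.

A pair Q ⊆ P ⊆ V is *legal* if Q contains no source and every vertex of P ∖ Q has all its predecessors in P. For a legal pair, define a total coloring M(P, Q):

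- The bit x_v has the value just given.
- Both switches of v equal x_v, except that the switch of the spare rail equals 1 − x_v if v ∈ Q.
- Every main rail is true. The spare rail of v is true iff v ∉ P.
- A rule is true iff its body is true.

This coloring contains no nogood of type (B1) or (B2). It contains none of type (H) either. Only the spare rail of a vertex v ∈ P needs checking. If v ∈ Q, the switch falsifies all its rules. If v ∈ P ∖ Q, each predecessor has only its main rail true, so parity falsifies them.

If z ∉ P, the coloring also contains no nogood of type (I). Since nogoods of type (S) and (L) are not founded, we obtain:

(∗) If z ∉ P, no founded subset of M(P, Q) is an input nogood.

Let N ⊆ M(P, Q). Every true atom or rule of a bit lies in Live(N), because the rules of bits are initial. By induction in topological order, every main rail lies in Live(N) too. Its rule with body x_v^{x_v}, the matching switch atom and the main rails of the predecessors is true in M(P, Q).

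Call v *active* in N if N contains a literal on a variable owned by v, other than a positive literal on a rail.

*Step 2: a walk through the refutation.* We walk backwards from ∅. We maintain a founded nogood N ∈ 𝒩 and a legal pair with N ⊆ M(P, Q), starting with P = Q = ∅. The walk stops when z enters P.

At each nogood, we first *clean up* in two stages.

1. Add to Q every inactive non-source vertex v ∈ P. This changes only the atoms and rules of one switch of v, which do not occur in N.
2. Remove from P and Q every vertex v such that v and all its successors are inactive. This can change a switch of v, the rules for the rails of v and its successors, and the spare rail of v. The spare rail was false and v is inactive, so none of these variables occurs in N.

The pair remains legal, since after the first stage every vertex of P ∖ Q is active or a source. Now

(∗∗) every vertex of P is active in N or is a predecessor of an active vertex.

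If N is a learned nogood, we move to the subset from which it was obtained by enlargement. If N is a conflict or a reason, it is an earlier learned nogood, by (∗).

Otherwise, N is the resolvent of K and a reason R, with pivot variable e. The nogood K is a subset of a support-preserving trail and hence founded. The literals of R other than the one on e lie in a prefix of that trail in which e is uncolored. So they form a founded set, and this set remains founded when ⊖e is added.

Exactly one of K and R is contained in M = M(P, Q). If that one is founded, we move to it. The only remaining case is that R ⊆ M, ⊕e ∈ R and e ∉ Live(R). Since R⁻ ⊆ N, we have e ∉ Live(N). In this case we change P as follows.

*Step 3: placing pebbles.* Let W be the set of vertices outside P whose spare rail is not in Live(N). Let v ∈ W. Its spare rail is true in M, so it is not ⊖ in N. Hence none of its rules is live. This has two consequences.

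First, v is active. Consider the rule for its spare rail that uses x_v^{1−x_v} and the main rails of all predecessors. Those rails are live. So N contains a negative literal on this rule, on one of its bit atoms, or on the rule of such an atom.

Second, every predecessor u of v lies in P ∪ W. Otherwise the spare rail of u is true in M and live. Consider the rule for the spare rail of v that uses x_v^{x_v}, the spare rail of u, and the main rail of the other predecessor, if any. Since v ∉ Q, this rule is true in M. All its body atoms are live, so it is live, a contradiction.

Thus (P ∪ W, Q) is legal and still satisfies (∗∗). Moreover, W can be added to P in topological order by moves of the pebble game.

Let M′ = M(P ∪ W, Q). It differs from M only by falsifying the spare rails of W and the rules that use them. None of these is live. Since N is founded, N ⊆ M′.

The pivot e is true in M but not live. By Step 1, it is neither a variable of a bit nor a main rail. So it is the spare rail of a vertex in W, or a rule that uses such a rail. Hence ⊖e ∈ M′ and K ⊆ M′. We move to K.

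*Step 4: counting.* The walk always moves to an earlier nogood, and by (∗) it cannot reach an input nogood. So z eventually enters P. The sets P describe a play of the pebble game, so at some time |P| ≥ peb(G, z). By (∗∗), the current nogood N then has at least peb(G, z)/3 active vertices.

Call a literal *excluded* by c if it belongs to no M(P, Q) for this c. We have shown that, for every c, some N ∈ 𝒩 has that many active vertices and no excluded literal.

Now choose c uniformly at random. A literal that makes v active is excluded by at least one setting of c on v and its predecessors:

- For a literal on the bit x_v, give x_v the other value.
- For a literal on the switch y_{v,d}, let c_v = d and give x_v the other value. This is possible because v has a predecessor.
- For ⊖g_v^d, let c_v = d.
- For a positive literal on a rule of a rail, falsify its atom x_v^b.
- For a negative literal on such a rule, make its head and all rails in its body main rails.

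Each of these settings has probability at least 1/8.

The set consisting of a vertex and its predecessors meets at most six other such sets. So at least a seventh of the active vertices of N can be selected with pairwise disjoint sets. Their exclusion events are independent.

A fixed N with at least peb(G, z)/3 active vertices therefore has no excluded literal with probability at most (7/8)^{peb(G,z)/21}. The union bound gives |𝒩| ≥ (8/7)^{peb(G,z)/21}. ∎

**Proof of Corollary 4.3.** Take a graph from Theorem A.4. Replace the outgoing edges of each vertex by a path of copies of that vertex, each copy feeding one successor. This adds at most 2n vertices and bounds both degrees by two. The pebbling number does not decrease, since a pebble on a copy can be read as a pebble on the original. Now apply Theorem 4.2. ∎

### B.2 Section 5

**Proof of Theorem 5.2.** For Part 2, an analysis makes at most ν resolution steps and at most ν deletions. By Lemma A.2, each deletion can be replaced by O(ν) resolution steps. Enlargements can be omitted by working with subsets.

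For Part 1, call a coloring *plain* if it has no negative literal on an atom. For a plain founded N, let T(N) be the total coloring whose true variables are Live(N). Then N ⊆ T(N). Put

fr(N) = {⊖r ∈ N : body⁺(r) ⊆ Live(N)}.

The *canonical trail* for N repeats the following moves, in any order:

- imply the head of a ⊕ rule by (H);
- choose an uncolored supported rule r, with color ⊖ if ⊖r ∈ N and ⊕ otherwise.

When no move is left, the true variables are Live(N) and the negative choices are fr(N). Since Live(fr(N)) = Live(N), Lemma A.1 completes the trail to T(N). This trail is support-driven and support-preserving, and it uses (L) only in the completion.

Resolving away its implied negative literals and then enlarging gives:

**(F)** If a known nogood K ⊆ T(N) has K⁺ ⊆ N, then any coloring between N⁺ ∪ fr(N) and T(N) can be learned in one round.

Call a plain coloring *settled* if it is known or not founded. By (F), a plain superset of a settled coloring can be settled in at most one round. We use this freely. In the next two claims, N is plain, and we may assume that it is founded.

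**(R)** *Let r be a rule not colored by N. If N ∪ {⊕r} and N′ = N ∪ {⊖r} are settled, then N can be settled in two rounds.*

If r ∉ Live(N), then N′ is founded, hence known, and contained in T(N). Apply (F).

So let r ∈ Live(N). Then N ∪ {⊕r} is founded, hence known, and contained in T(N). If N′ is not founded, take the canonical trail for N with this conflict and delete ⊕r.

Otherwise N′ is known, and (F) lets us learn R = N⁺ ∪ fr(N′). The positive body of r is live without r, so ⊖r ∈ R. Now make the moves of the canonical trail for N′, but leave r uncolored and omit the completion. At this point r is supported and R ∖ {⊖r} is on the trail. Imply ⊕r with reason R.

Everything colored so far agrees with T(N), so we continue as in the canonical trail for N. Take N ∪ {⊕r} as the conflict and resolve on r only. The result is N.

**(A)** *Let ⊕r ∈ N, and let p = head(r) be uncolored by N. If N ∪ {⊕p} is settled, then N can be settled in one round.*

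The coloring N ∪ {⊕p} is founded, hence known, and contained in T(N). Use it as the conflict. If N ∪ {⊖p} is not founded, delete ⊕p. Otherwise r is live without p. So the canonical trail can color r before p, and imply ⊕p from ⊕r. Resolving on p yields N.

For a nogood K, let K* result from replacing each negative atom literal ⊖p by {⊖r : head(r) = p}. We go through a shortest resolution refutation and settle K* for every K for which K* is a coloring.

Let K be an input nogood with K* founded. Then K is not of type (L), and K ⊆ T(K*). So (F) applies.

Now let K be a resolvent, and put N = K*.

Suppose that the pivot is a rule r. Then ⊕r ∉ N. If ⊖r ∈ N, then N contains the starred form of a premise. Otherwise, N ∪ {⊕r} and N ∪ {⊖r} each contain one, and (R) applies.

Suppose that the pivot is an atom p, with rules r₁, …, r_k. We can settle N ∪ {⊕p}. If N contains some ⊕r_i, apply (A). Otherwise put N_i = N ∪ {⊖r₁, …, ⊖r_i}. Then N_k contains the starred form of the other premise. For i = k, …, 1 with N_i ≠ N_{i−1}, settle N_{i−1} ∪ {⊕r_i} by (A), and then N_{i−1} by (R).

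Each nogood costs O(ν) rounds. Finally, ∅ is founded, so settling it means learning it. ∎

**Proof of Theorem 5.3.** Let r₁, …, r_m be the initial rules, which are always supported. Put ρ_j = {⊖r₁, …, ⊖r_j}. *Stage j* is reached when ρ_j is known, and so is ρ_j ∪ {σ} for every literal σ on a variable other than r₁, …, r_j. After choosing ρ_j, we can then imply any such literal.

To reach stage m, choose ρ_m. No variable is live, so Lemma A.1 colors everything ⊖. As Π has no answer set, this trail contains an input nogood. Resolving and enlarging, we learn ρ_m and, in further rounds, every ρ_m ∪ {⊖v}. Each of these implies ⊕v. With conflict ρ_m and enlargement, we therefore also learn every ρ_m ∪ {⊕v}.

Suppose that stage j ≥ 1 is reached. Put r = r_j and

A = ρ_{j−1} ∪ β(r) ∪ {⊕head(r)}.

We first learn ρ_{j−1} ∪ {⊕r}. If A is not a coloring, then head(r) ∈ body⁻(r). In this case the choices ρ_{j−1} and ⊕r lead to a conflict by (B1) and (H), which suffices.

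Otherwise, apply Lemma A.3 to A ∪ {⊕r}. Every input nogood containing ⊕r has a literal opposite to A. So r does not occur in the resulting derivation, which ends in a subset of A.

Each step of this derivation takes one round. Choose ρ_j, and imply the remaining literals of the resolvent by the nogoods of stage j. Then imply the pivot by one premise, take the other as the conflict, and resolve on the pivot.

Now choose ρ_{j−1} and ⊕r, and imply the rest of A by (B1) and (H). The derived subset of A is a conflict. Resolving and enlarging gives ρ_{j−1} ∪ {⊕r}.

This nogood implies ⊖r after the choices ρ_{j−1}. We may then imply any σ on a variable other than r₁, …, r_j. Take ρ_j as the conflict, resolve on r, and enlarge. In this way we learn ρ_{j−1} and each ρ_{j−1} ∪ {σ}. Both nogoods with a literal on r are already known.

Hence stage j − 1 is reached within O(Res(Π) + ν) rounds. Stage 0 includes ρ₀ = ∅. ∎

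### B.3 Section 6

When all s_i are true, the nogoods within a layer reduce to binary ones. They admit exactly two colorings of the layer, one with a_i⁰ true and one with a_i¹ true. Each literal belongs to one of these colorings and implies the rest of it.

**Proof of Theorem 6.1.** Let F be as in Theorem A.5. Extend Ch_{n+2} by one constraint for each clause of F, forbidding its falsifying values in layers 1, …, n. Add the four constraints ← a_{n+1}^b, a_{n+2}^d for b, d ∈ {0,1}.

Call layers n + 1 and n + 2 the *top*. Their nogoods and the constraints on the s_i have a refutation of constant length. Let Δ be the set of input nogoods that mention no top variable.

Consider an exhaustive support-driven refutation. Let t be the first round at whose start a conflict can be reached without choices. Such a round exists, because deletion cannot remove the last literal of a nogood, so ∅ is obtained by resolution alone.

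In each earlier round, all s_i are true before the first choice. We show by induction that no top variable is colored in these rounds, so that none occurs in a learned nogood.

Given the s_i, every input nogood outside Δ has a falsified literal or at least two top literals. So it cannot imply the first top literal. A top rule is supported only when s_n is derived, which requires a true atom in each of the layers 1, …, n. The trail then contains a constraint of F, and no choice is allowed. This proves the claim.

These rounds therefore use only Δ and learned nogoods. Their deletions can also be derived from Δ. Indeed, a coloring without top variables that is not founded either contains some ⊖s_i, or has a non-live positive variable of Ch_n, or leaves s_n non-live. The first case is a constraint. The other two follow from Lemma A.2 for Ch_n, using the constraint on s_n in the last case.

In round t, the conflict can be reached by first implying all ⊕s_i, and then it involves no top variable either. So Δ has a resolution refutation of length O(ν²t).

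Substitute true for the s_i and the fact. Substitute the corresponding literal of F for each variable of a layer. Every nogood of Δ becomes trivial or a clause of F. Hence ν²t = 2^{Ω(n)}. ∎

**Proof of Theorem 6.2.** A path decomposition has one bag for each i. It contains layer n and the variables with indices i − 1 and i. Eliminating variables along these bags gives a resolution refutation of linear length.

For a binary word y, put N_y = {⊕a_i^{y_i} : i ≤ |y|}. We disregard the literals ⊕s_i. A word of length n is *excluded* if N_y has been learned for one of its prefixes y.

Assume that every nogood learned so far is some N_y with |y| ≥ 2. Then no conflict arises without choices. We show that the next round learns some N_y with |y| ≥ 1 and excludes at most one new word. This proves the theorem, since learning N_y with |y| = 1 means that at least 2^{n−1} words are excluded.

Call a layer *set* once one of its two atoms is true. The *chain variables* are the t_i and their rules. Three facts hold by simultaneous induction along the trail.

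1. *A variable of layer i is colored only after all earlier layers are set.* For choices, this follows from support. For implications by learned nogoods, it follows from their form. The remaining case is covered by Fact 3.

2. *Chain variables are never chosen, and they become true only by (B2) or (H), after layer n is set.* A chain rule is supported only when all layers are set, and then propagation finds a conflict before the next choice. An implication of a positive literal by (B1) or (S) would start from a true chain variable. But its body, or one of its rules, is already true.

3. *Before layer n is set, no chain nogood is a conflict or implies a literal in a layer.* By Fact 2, this could happen only through (B2) for a rule t₀ ← a_n^b, and it would require ⊖t₀ while a_n^b is not false. The first t_i to become false does so because both atoms of a layer j are false. If j = n, the requirement fails. If j < n, no layer from j on is ever set, so falsity cannot travel backwards from t_j to t₀.

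Let k be the layer of the last choice. At that moment, all earlier layers are fully colored and layer k is uncolored. By exhaustiveness, no learned nogood can act until layer k is set. Let y₁, …, y_h be the values of the set layers at the end of the trail, and put σ = ⊕a_k^{y_k}.

Implications from outside a layer can only make its atoms false. So each layer i with k < i ≤ h is colored from the single literal ⊖a_i^{1−y_i}. This literal comes after σ, and its reason is N_{y₁…y_{i−1}(1−y_i)}. No set layer contains a conflict. Three kinds of conflict remain.

*(a) The conflict is a learned nogood N_{y₁…y_j}.* Then j > k, by exhaustiveness. The analysis traces the literals of layers beyond k back through the reasons just described. They all come after σ, which stays in the nogood. So the analysis ends with N_{y₁…y_k}.

*(b) The conflict lies within layer h + 1.* Then both its atoms were made false, with reasons N_{y₁…y_h0} and N_{y₁…y_h1}. The two literals of the conflict trace back to these two implications. So the analysis retains two literals of the last level until it uses one of these reasons. From then on, it contains N_{y₁…y_k} and ends as in (a).

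*(c) The conflict is a chain nogood.* Then h = n. Consider the path formed by the atoms t_i and the chain rules that agree with y. Its true variables form an initial segment, implied forwards from ⊕a_n^{y_n}. Its false variables form a final segment, implied backwards from the constraint and ⊕a_n^{y_n}. The conflict is where the two segments meet.

The analysis resolves these segments first, since they come after all true layer atoms. Until both are exhausted, it holds two literals of the last level: one from each segment, or ⊕a_n^{y_n} in place of an empty one. Every link of the path is used, so the result is N_y. The analysis then ends as in (a).

In all cases N_{y₁…y_k} is learned. An extension of y₁…y_k that leaves y at a position i with k < i ≤ h was already excluded. In (a) and (b), so was every extension of y. In (c), only y itself can be new. ∎
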